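# The Exact Price of Strong Adaptivity in Nonstationary Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric learned from a stream of similarity constraints should track drift on every part of the stream. Greenewald, Kelley and Hero formalized this requirement as strongly adaptive dynamic regret, and later work improved the order of their bound. We determine its exact asymptotic value. Consider $G$-Lipschitz convex losses on a centrally symmetric domain of diameter $D$. On an interval of length $n$ ending at time $s$, against comparators of path length $\gamma$, the leading term of the optimal regret is

$$
GD\sqrt{n\,\Psi\big(\ln(s/n),\,\gamma/D\big)},\qquad \Psi(L,k)=\inf_{z>0}\big(L\coth^2 z+k\,z\coth z\big).
$$

We give a deterministic, horizon-free algorithm, CUSUM-SADL, that attains this value on all intervals simultaneously, up to any prescribed factor above one and an additive $O(GD\sqrt n)$. We also prove that no algorithm with near-optimal static regret can improve the leading term, even if it is randomized and knows $n$ and $\gamma$.

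## 1 Introduction

Nearest neighbor classification, clustering and retrieval all depend on a choice of distance. Metric learning fits this distance to pairs of points labeled as similar or dissimilar. When the labels arrive over time, the best metric may jump, drift, or stay fixed for long periods. A guarantee over the whole stream can then conceal long stretches of poor tracking.

Greenewald, Kelley and Hero [1] therefore asked for low regret against a moving metric on every interval. On an interval of length $n$ ending at time $s$, their COMID-SADL algorithm has expected regret

$$
O\big((1+\gamma)\sqrt n+\sqrt n\,\log(s+1)\big),
$$

where $\gamma$ is the path length of the comparator on that interval. This bound contains two costs: following the comparator, and not knowing which interval will be examined.

This paper determines both costs and the way they combine. Put $L=\ln(s/n)$ and $k=\gamma/D$. In units of $GD\sqrt n$, the first cost alone is $\sqrt k$ and the second alone is $\sqrt L$. Together they cost $\sqrt{\Psi(L,k)}$, which lies strictly between $\sqrt{L+k}$ and $\sqrt L+\sqrt k$. Adding the worst-case regret of an optimal base learner to that of an optimal aggregation rule therefore does not give the right answer. Our algorithm closes the gap with change detectors whose false alarms are paid for by small side bets.

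### 1.1 Related Work

Kunapuli and Shavlik [2] treat online metric learning by mirror descent. The nonstationary version was posed in [1] and developed further in [3]. That work combines path-length bounds [4, 5] with the strongly adaptive framework of Daniely, Gonen and Shalev-Shwartz [6].

Subsequent improvements hold for general online convex optimization, and we quote them with $G=D=1$. Jun et al. [7] obtained static regret $O(\sqrt{n\log s})$ on every interval. Zhang, Lu and Zhou [8] showed that dynamic regret on the whole horizon has order $\sqrt{T(1+\gamma)}$. Cutkosky [9] obtained $\tilde O(\sqrt{n(1+\gamma)})$ on every interval, and Zhang, Lu and Yang [10] obtained $O(\sqrt{n(\gamma+\log s)})$. Recent extensions address projection cost [11], gradient variation [12], curvature [13] and movement costs [14].

The closest result we know is due to Aggarwal [15]. For a known horizon $T$ and exact gradients, it gives $O(\sqrt{n(1+\gamma+\log(T/n))})$. The same paper shows, by a change of measure, that the logarithm is needed in its noise term for learners that keep optimal full-horizon regret. These results hold up to constant factors, so they identify neither leading constant nor the function $\Psi$.

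We borrow several tools. Chaining learners by time scale, so that each stage loses almost nothing to the previous one, is due to Kapralov and Panigrahy [16]; see also [17]. Our mixing weights follow a Prod-type rule, as in [18]. The detectors are Page's CUSUM statistics [19], read as the wealth of a bettor in the spirit of [20]. Constraints are handled by the reduction in [9]. The potential $\cosh\|\cdot\|$ is familiar from Pinelis [21]. The lower bound uses Taylor's drawdown formula [22], and the decomposition into drawups and drawdowns that appears in the study of truncated variation [23].

Section 2 states the problem, Section 3 the base update, and Section 4 the algorithm. Section 5 contains the upper and lower bounds, Section 6 their consequences, and Section 7 the conclusion. The proofs are in Sections 8–11.

## 2 Problem Formulation

At time $t=1,2,\dots$ the learner chooses $\hat\theta_t=(\hat{\mathbf M}_t,\hat\mu_t)$, a Mahalanobis matrix and a threshold. It then receives the difference $\mathbf u_t\in\mathbb R^d$ of two data points and a similarity label $y_t\in\{\pm1\}$. As in [1, 2], the loss is

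$$
f_t(\mathbf M,\mu)=\ell\big(y_t(\mu-\mathbf u_t^T\mathbf M\mathbf u_t)\big)+\rho\|\mathbf M\|_*,
$$

with $\ell$ convex. We take the domain

$$
\Theta=\{\mathbf M:0\preceq \mathbf M\preceq c\mathbf I\}\times[1,\mu_{\max}],\tag{1}
$$

with the Frobenius norm on matrices.

The analysis uses only the following properties.

- $\Theta$ is a compact convex subset of a Euclidean space, with diameter $D>0$. Its smallest enclosing ball has center $o$ and radius $r\le D$.
- Each $f_t$ is convex, and the learner observes a subgradient $\nabla_t$ at $\hat\theta_t$ with $\|\nabla_t\|\le G$.

Every centrally symmetric domain, including (1), has $2r=D$. In the algorithm and the proofs we rescale so that $G=D=1$. The letter $C$ denotes universal constants.

## 3 Gradient Descent Update

Our algorithm forms a point $x_t$ that may lie slightly outside $\Theta$, and plays its Euclidean projection $\hat\theta_t=\Pi(x_t)$. Let $\nu$ be the unit vector along $x_t-\hat\theta_t$, or zero if $x_t\in\Theta$. Following [9], set

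$$
g_t=\nabla_t+\max\{0,-\langle\nabla_t,\nu\rangle\}\,\nu.\tag{2}
$$

Then $\|g_t\|\le1$ and $\langle g_t,\nu\rangle\ge0$. Also $\langle\nu,\hat\theta_t-\theta\rangle\ge0$ for every $\theta\in\Theta$. Hence

$$
f_t(\hat\theta_t)-f_t(\theta)\le\langle\nabla_t,\hat\theta_t-\theta\rangle\le\langle g_t,\hat\theta_t-\theta\rangle\le\langle g_t,x_t-\theta\rangle.\tag{3}
$$

All base learners share $g_t$. The one with learning rate $\eta$ performs

$$
v_{t+1}=\Pi(v_t-\eta g_t).\tag{4}
$$

## 4 CUSUM-SADL

The algorithm is a cascade of levels with increasing learning rates. Each level mixes the output of the slower levels with its own base learner. A level is *alerted* when its state, or that of a slower level, moves appreciably, or when a detector at such a level fires. An alert raises the weight of its base learner to at least a fixed floor.

Before an alert, the input of a level is almost constant and the detectors certify its regret. After an alert, the base learner can take over at negligible cost.

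Fix $\epsilon\in(0,1/10]$ and $\theta_0\in\Theta$, and put

$$
Z=\{\epsilon(1+\epsilon)^i:i\ge0\}\cap[\epsilon,1/\epsilon],\qquad K=5(|Z|+1)/\epsilon^2 .
$$

Time is divided into epochs $[N,2N-1]$, for $N=1,2,4,\dots$. Within an epoch, level $j$ has parameters

$$
H_j=(1+\epsilon)^{j-1},\quad \eta_j=\frac{H_j}{\sqrt N},\quad \delta_j=\frac{\epsilon^2}{6j^2},\quad \kappa_j=\frac{\epsilon\delta_j}{2K},\quad \beta_j=\epsilon\kappa_j\delta_j^2 .
$$

The levels $j=1,\dots,J$ are those with $\eta_j\le1$. Level $j$ stores:

- an iterate $v^j\in\Theta$ and a weight $w^j\in(0,1]$;
- snapshots $\bar v^j,\bar w^j$ of these two quantities;
- detector statistics $W^{j,z}\ge1$, for $z\in Z_j=\{0\}\cup\{z\in Z:z\eta_j\le1\}$.

Let $\Gamma(W)=W-1-\ln W$. Let $\phi(x)=\ln\cosh\|x\|$, so that $\nabla\phi(x)=\tanh(\|x\|)\,x/\|x\|$ and $\nabla\phi(0)=0$. The *meter* of level $j$ is

$$
U^j=(w^j-\bar w^j)^2+w^j\|v^j-\bar v^j\|^2+\frac1{H_j}\sum_{z\in Z_j}\Gamma(W^{j,z}).
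$$

**Algorithm 1 (CUSUM-SADL).** At the start of each epoch set $v^j=\bar v^j=\theta_0$, $w^j=\bar w^j=1$ and $W^{j,z}=1$. In each round:

**Step 1.** Set $x^0=\bar x^0=\theta_0$. For $j=1,\dots,J$ compute the detector directions

$$
h^{j,0}=\frac{\eta_j}{2\epsilon^2}(\bar x^{j-1}-x^{j-1}),\qquad h^{j,z}=\tanh(z\eta_j)\,\nabla\phi\big(z(v^j-\bar x^{j-1})\big)\quad(z\ne0).
$$

With $\lambda^j=2(w^j-\bar w^j)+\|v^j-\bar v^j\|^2$, compute

$$
b^j=w^j\eta_j\big(2(v^j-\bar v^j)+\epsilon\lambda^j(v^j-x^{j-1})\big)+\frac1{H_j}\sum_{z\in Z_j}(W^{j,z}-1)h^{j,z}.
$$

Then form the side bet, the output and the reference point of level $j$:

$$
e^j=\frac{\kappa_j}{\eta_j}\sum_{i\le j}b^i,\qquad x^j=(1-w^j)x^{j-1}+w^jv^j+e^j,\qquad \bar x^j=(1-\bar w^j)\bar x^{j-1}+\bar w^j\bar v^j .
$$

**Step 2.** Play $\Pi(x^J)$ and compute $g$ by (2).

**Step 3.** For every $j$, put $a^j=\langle g,x^{j-1}-v^j\rangle$ and $\sigma^j=\epsilon\eta_ja^j-\epsilon^2\eta_j^2$. Update

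$$
v^j\leftarrow\Pi(v^j-\eta_jg),\quad w^j\leftarrow\min\{1,w^j(1+\sigma^j)\},\quad W^{j,z}\leftarrow\max\{1,W^{j,z}(1-\langle g,h^{j,z}\rangle)\}.
$$

**Step 4.** If now $U^i\ge\delta_i^2$ for some $i$, take the least such $i$ and alert every level $j\ge i$. An alerted level sets $w^j\leftarrow\max\{w^j,\beta_j\}$, then $(\bar v^j,\bar w^j)\leftarrow(v^j,w^j)$, and resets all $W^{j,z}$ to $1$.

Round $t$ uses one subgradient and $O(\epsilon^{-1}\log(2t))$ projections.

## 5 Strongly Adaptive Dynamic Regret

For an interval $I=[q,s]$ and a comparator sequence $\boldsymbol\theta=(\theta_t)$ in $\Theta$, define

$$
R_{\boldsymbol\theta}(I)=\sum_{t\in I}\big(f_t(\hat\theta_t)-f_t(\theta_t)\big),\qquad \gamma_{\boldsymbol\theta}(I)=\sum_{q\le t<s}\|\theta_{t+1}-\theta_t\| .
$$

Static regret is the case of a constant comparator. For $L,k\ge0$ let

$$
\Psi_z(L,k)=L\coth^2z+k\,z\coth z,\qquad \Psi(L,k)=\inf_{z>0}\Psi_z(L,k).
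$$

The function $\Psi$ is nondecreasing in each argument and homogeneous of degree one. From $1\le\coth^2z\le1+z^{-2}$ and $1\le z\coth z\le1+z^2/3$ we get

$$
L+k\le\Psi(L,k)\le L+k+2\sqrt{Lk/3}.\tag{5}
$$

**Theorem 1 (Upper bound).** *For every $\epsilon\in(0,1/10]$ and every loss sequence, CUSUM-SADL satisfies*

$$
R_{\boldsymbol\theta}(I)\le GD\sqrt{|I|}\left[(1+30\epsilon)\sqrt{\Psi\Big(\ln\frac s{|I|},\ \frac{2r\,\gamma_{\boldsymbol\theta}(I)}{D^2}\Big)}+\frac C{\epsilon^3}\right]
$$

*simultaneously for all intervals $I=[q,s]$ and all comparator sequences. If $\Theta$ is centrally symmetric, the second argument of $\Psi$ is $\gamma_{\boldsymbol\theta}(I)/D$.*

In particular, the static regret on $[1,T]$ is at most $C\epsilon^{-3}GD\sqrt T$. The next theorem shows that even a much weaker static guarantee forces the leading term of Theorem 1.

**Theorem 2 (Lower bound).** *Consider a sequence of tuples $(T,n,k,B)$ with $n\le T$, $k\ge0$ and $B\ge1$. Put $L=\ln(T/n)$ and assume*

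$$
L+k\to\infty,\qquad L+k=o(n),\qquad \ln B=o(L+k).\tag{6}
$$

*For each tuple take an algorithm on $\Theta$, possibly randomized and depending on the tuple. Suppose its expected static regret on $[1,T]$ is at most $BGD\sqrt T$ for every fixed sequence of linear losses with gradient norms at most $G$. Then there are such a loss sequence, an interval $I\subseteq[1,T]$ of length $n$, and a comparator with $\gamma_{\boldsymbol\theta}(I)\le kD$, for which*

$$
E[R_{\boldsymbol\theta}(I)]\ge(1-o(1))\,GD\sqrt{n\,\Psi(L,k)} .
$$

Some requirement on the whole horizon is needed, since a learner tuned to a single interval length pays no logarithm. The condition $L+k=o(n)$ says that the regret in question is sublinear in $n$.

## 6 Results

### 6.1 The Minimax Value

**Corollary 1.** *Let $\Theta$ be centrally symmetric, and assume (6) and $B\to\infty$. Among algorithms with static regret at most $BGD\sqrt T$ on $[1,T]$, the least worst-case regret over intervals of length $n$ and comparators of path length at most $kD$ is*

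$$
(1+o(1))\,GD\sqrt{n\,\Psi(\ln(T/n),k)} .
$$

*Proof.* Theorem 2 gives the lower bound. For the upper bound, use Theorem 1 with $\epsilon\to0$ so slowly that $C\epsilon^{-3}\le B$ and $\epsilon^{-3}=o(\sqrt{L+k})$. ∎

For example, $\Psi(1,1)\approx2.85$. When $L=k$, the optimal regret is thus about $1.69\,GD\sqrt{nL}$. Adding the two separate optimal costs would give $2\,GD\sqrt{nL}$.

**Corollary 2.** *For any $\Theta$, the least $B_T$ such that some algorithm has static regret at most $B_TGD\sqrt{|I|}$ on every $I\subseteq[1,T]$ satisfies $B_T=(1+o(1))\sqrt{\ln T}$.*

*Proof.* Theorem 1 with $\epsilon=(\ln T)^{-1/8}$ gives the upper bound. For the lower bound, apply Theorem 2 with $k=0$, $n=\lceil\ln^2T\rceil$ and $B=\ln T$. ∎

### 6.2 Metric Learning

Take the hinge loss $\ell(x)=\max\{0,1-x\}$ and suppose $\|\mathbf u_t\|\le u_{\max}$. Theorem 1 applies to (1) with

$$
D=2r=\sqrt{c^2d+(\mu_{\max}-1)^2},\qquad G=\sqrt{u_{\max}^4+1}+\rho\sqrt d .
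$$

Compared with Theorem 1 of [1], the dependence on $\gamma$ becomes $\sqrt\gamma$, the factor $\log(s+1)$ becomes $\sqrt{\ln(s/|I|)}$, and the bound holds surely rather than in expectation.

The lower bound already occurs in metric learning. Take $d=c=\mu_{\max}=1$, $\rho=0$ and $\mathbf u_t=1$. The only parameter is $M\in[0,1]$, and $f_t(M)=1-y_t+y_tM$. Up to additive constants, these are the only two losses used in the proof of Theorem 2, with $G=D=1$.

## 7 Conclusion and Future Work

On centrally symmetric domains, $\Psi$ gives the exact leading term of strongly adaptive dynamic regret throughout the range $1\ll L+k\ll n$.

The result is asymptotic. The algorithm depends on the accuracy $\epsilon$, the additive term $C\epsilon^{-3}$ has not been optimized, and we report no experiments. On asymmetric domains, the path-length arguments in the two theorems differ by the factor $2r/D$, which is at most $\sqrt2$ by Jung's theorem. Optimality is measured in terms of $G$ and $D$, so the rank-one structure of metric learning gradients may allow a better dependence on $d$. Finding the exact law in that matrix geometry is a natural next problem.

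## 8 Regret of the Cascade

Throughout this section we work within one epoch. A subscript $t$ refers to round $t$, with stored quantities taken at the start of the round. After the last round of the epoch, $t+1$ refers to the state before reinitialization. Let $A^j_t=1$ if level $j$ is alerted at the end of round $t$, and $A^j_t=0$ otherwise. We will use

$$
\sum_j\delta_j\le\frac{\epsilon^2}3,\qquad \sum_{i\le j}\frac{\eta_i}{\eta_j}\le\frac2\epsilon,\qquad \sum_{j\ge l}\frac{\eta_l}{\eta_j}\le\frac2\epsilon .\tag{7}
$$

**Lemma 1.** *In every round, $\bar x^j\in\Theta$ and*

$$
\|x^j-\bar x^j\|\le\epsilon^2,\quad W^{j,z}\le4H_j,\quad \|h^{j,0}\|\le\frac{\eta_j}2,\quad \|h^{j,z}\|\le\min\Big\{\frac45,\frac{\eta_j}\epsilon\Big\},\quad |\sigma^j|\le3\epsilon\eta_j .
$$

*Proof.* The point $\bar x^j$ is a convex combination of points of $\Theta$. An alert sets the meter to zero, so $U^j<\delta_j^2$ at the start of every round. Since $\Gamma(W)\ge W/2-1$, this gives $W^{j,z}\le2H_j+2\le4H_j$. It also gives $|w^j-\bar w^j|\le\delta_j$ and $w^j\|v^j-\bar v^j\|\le\delta_j$.

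We prove by induction on $j$ that $\|b^j\|\le K\eta_j$ and $\|x^j-\bar x^j\|\le3\sum_{i\le j}\delta_i\le\epsilon^2$. The hypothesis for $j-1$ gives $\|h^{j,0}\|\le\eta_j/2$ and $\|x^{j-1}-v^j\|\le2$, and hence the bound on $\sigma^j$. For $z\neq0$,

$$
\|h^{j,z}\|\le\tanh(z\eta_j)\le\min\{\tanh1,\eta_j/\epsilon\}.
$$

As $|\lambda^j|\le3$, we obtain $\|b^j\|\le3\eta_j+4(|Z|+1)\eta_j/\epsilon\le K\eta_j$. By (7), $\|e^j\|\le2\kappa_jK/\epsilon=\delta_j$. Finally,

$$
x^j-\bar x^j=(1-w^j)(x^{j-1}-\bar x^{j-1})+(w^j-\bar w^j)(\bar v^j-\bar x^{j-1})+w^j(v^j-\bar v^j)+e^j ,
$$

and each of the last three terms has norm at most $\delta_j$. ∎

The next lemma shows that the side bets earn a fixed amount per alert. Put $m_t=\eta_1+\max_i\eta_iw^i_t$.

**Lemma 2.** *For every interval $I$ and level $j$,*

$$
\sum_{t\in I}\langle g_t,e^j_t\rangle\le\frac1{\eta_j}+\sum_{t\in I}\Big(\delta_jm_t-\frac{\beta_j}{\epsilon\eta_j}A^j_t\Big).
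$$

*Proof.* Fix a round and a level $i$, drop their indices, and put $\Delta=v-\bar v$. Clipping and projection do not increase the distances to $\bar w$ and $\bar v$. After Step 3, the first two terms of the meter therefore sum to at most

$$
(w-\bar w+w\sigma)^2+w(1+\sigma)\|\Delta-\eta g\|^2 .
$$

This exceeds their previous sum by at most

$$
w\lambda\sigma-2w\eta\langle g,\Delta\rangle+w^2\sigma^2-2w\sigma\eta\langle g,\Delta\rangle+w(1+\sigma)\eta^2 .
$$

Substitute the definition of $\sigma$ in the first term. Using $\lambda\ge-2$ and $|\sigma|\le3\epsilon\eta$, the increase is at most

$$
-\big\langle g,\ w\eta\big(2\Delta+\epsilon\lambda(v-x^{i-1})\big)\big\rangle+w\eta^2(1+9\epsilon+11\epsilon^2).
$$

For a detector, put $\xi=-\langle g,h\rangle$, so that $|\xi|\le4/5$. The function $\Gamma$ is minimized at $1$, and $\xi-\ln(1+\xi)\le\xi^2/(1+\xi)\le5\xi^2$. Thus

$$
\Gamma(\max\{1,W(1+\xi)\})\le\Gamma(W(1+\xi))\le\Gamma(W)+(W-1)\xi+5\eta^2/\epsilon^2 .
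$$

Let $\tilde U^i_t$ be the meter after Step 3. Adding these bounds and using $\eta_i/H_i=\eta_1$ gives

$$
\tilde U^i_t\le U^i_t-\langle g_t,b^i_t\rangle+K\eta_im_t .
$$

If $A^j_t=1$, Step 4 resets a meter with index $i\le j$ and value at least $\delta_i^2\ge\delta_j^2$. No meter increases in Step 4. Hence, by (7),

$$
\sum_{i\le j}\langle g_t,b^i_t\rangle\le\sum_{i\le j}(U^i_t-U^i_{t+1})-\delta_j^2A^j_t+\frac{2K\eta_j}\epsilon m_t .
$$

Multiply by $\kappa_j/\eta_j$ and sum over $I$. The claim follows because $0\le\kappa_j\sum_iU^i_t\le1$. ∎

**Lemma 3.** *For every interval $I=[q,s]$ of length $n$ and every level $l$,*

$$
\sum_{t\in I}\langle g_t,x^J_t-x^{l-1}_t\rangle\le\frac4{\epsilon^2\eta_l}+\epsilon\eta_ln .\tag{8}
$$

*If $w^l_q\ge\beta_l$, then also*

$$
\sum_{t\in I}\langle g_t,x^J_t-v^l_t\rangle\le\frac4{\epsilon^2\eta_l}+\frac{\ln(1/\beta_l)}{\epsilon\eta_l}+11\epsilon\eta_ln .\tag{9}
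$$

*Proof.* From $w^j_{t+1}\le w^j_t(1+\sigma^j_t)+\beta_jA^j_t$ we get

$$
-\sum_{t\in I}w^j_ta^j_t\le\frac1{\epsilon\eta_j}+\sum_{t\in I}\Big(\frac{\beta_j}{\epsilon\eta_j}A^j_t-\epsilon\eta_jw^j_t\Big).
$$

Now $\langle g_t,x^j_t-x^{j-1}_t\rangle=-w^j_ta^j_t+\langle g_t,e^j_t\rangle$. Adding Lemma 2 cancels the alerts:

$$
\sum_{t\in I}\langle g_t,x^j_t-x^{j-1}_t\rangle\le\frac2{\epsilon\eta_j}+\sum_{t\in I}\big(\delta_jm_t-\epsilon\eta_jw^j_t\big).\tag{10}
$$

Since $m_t\le2\eta_l+\sum_{j>l}\eta_jw^j_t$, (7) gives

$$
\sum_{j\ge l}\delta_jm_t-\epsilon\sum_{j>l}\eta_jw^j_t\le\epsilon\eta_l .\tag{11}
$$

Summing (10) over $j\ge l$ and using (7) and (11) proves (8).

For (9), let $\chi(w)=\ln w-w$. It increases on $(0,1]$ and is maximized at $1$, so clipping and alerts cannot decrease it. Since $\ln(1+\sigma)\ge\sigma-\sigma^2$ for $|\sigma|\le1/2$, at level $l$ we have

$$
\chi(w_{t+1})-\chi(w_t)\ge(1-w_t)\sigma_t-\sigma_t^2\ge\epsilon\eta_l(1-w_t)a_t-10\epsilon^2\eta_l^2 .
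$$

Also $\chi(w_{s+1})-\chi(w_q)\le\ln(1/\beta_l)$. Therefore

$$
\sum_{t\in I}(1-w^l_t)a^l_t\le\frac{\ln(1/\beta_l)}{\epsilon\eta_l}+10\epsilon\eta_ln .
$$

Finally, $\langle g_t,x^l_t-v^l_t\rangle=(1-w^l_t)a^l_t+\langle g_t,e^l_t\rangle$. Add Lemma 2 for level $l$ and (10) for the levels $j>l$, and apply (7) and (11). ∎

## 9 Dynamic Regret of the Base Learner and the Reference Point

Let $v_t$ follow (4). Fix $p\in\Theta$, an interval $I=[q,s]$ of length $n$, and a comparator. Put $k=2r\gamma_{\boldsymbol\theta}(I)$. Summation by parts gives

$$
\begin{aligned}
\sum_{t\in I}\langle v_{t+1}-v_t,\theta_t-p\rangle
&=\langle v_{s+1}-o,\theta_s-p\rangle-\langle v_q-o,\theta_q-p\rangle+\sum_{t=q}^{s-1}\langle v_{t+1}-o,\theta_t-\theta_{t+1}\rangle\\
&\le2+k/2 .
\end{aligned}\tag{12}
$$

The first consequence is the standard bound of [4], with distances measured from $o$.

**Lemma 4.** $\displaystyle\sum_{t\in I}\langle g_t,v_t-\theta_t\rangle\le\frac{k/2+3}\eta+\frac{\eta n}2$.

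*Proof.* Projection is nonexpansive, so

$$
\begin{aligned}
2\eta\langle g_t,v_t-\theta_t\rangle&\le\|v_t-\theta_t\|^2-\|v_{t+1}-\theta_t\|^2+\eta^2\\
&=\|v_t-p\|^2-\|v_{t+1}-p\|^2+2\langle v_{t+1}-v_t,\theta_t-p\rangle+\eta^2 .
\end{aligned}
$$

Sum over $I$ and apply (12). ∎

The next lemma is the source of $\Psi$. It bounds the dynamic regret of the fixed point $p$ by the growth of a single detector, for all comparators at once.

**Lemma 5.** *Let $z>0$ and $h_t=\tanh(z\eta)\nabla\phi(z(v_t-p))$. Then*

$$
\sum_{t\in I}\langle g_t,p-\theta_t\rangle\le\frac{\sum_{t\in I}\ln(1-\langle g_t,h_t\rangle)}{\eta\,z\tanh z}+\frac{k/2+3}\eta+\frac{\eta n}2\,z\coth z .
$$

*Proof.* Put $\omega=z\eta$. For a vector $x$ and $\|g\|\le1$, let $a=\|x\|$ and $c=-\langle x,g\rangle/a\in[-1,1]$, with $c=0$ if $x=0$. Then

$$
\|x-\omega g\|^2\le\tfrac{1+c}2(a+\omega)^2+\tfrac{1-c}2(a-\omega)^2 .
$$

The function $u\mapsto\cosh\sqrt u$ is increasing and convex on $[0,\infty)$, as its power series shows. Hence

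$$
\cosh\|x-\omega g\|\le\cosh a\cosh\omega\,(1+c\tanh a\tanh\omega).
$$

Take $x=\zeta_t:=z(v_t-p)$ and use $\ln\cosh\omega\le\omega^2/2$ to obtain

$$
\phi(\zeta_t-\omega g_t)\le\phi(\zeta_t)+\omega^2/2+\ln(1-\langle g_t,h_t\rangle).\tag{13}
$$

Let $\nu_t=v_t-\eta g_t-v_{t+1}$, so that $\zeta_t-\omega g_t=\zeta_{t+1}+z\nu_t$. The projection satisfies $\langle\nu_t,v_{t+1}-\theta\rangle\ge0$ for all $\theta\in\Theta$. Thus

$$
\langle\nu_t,v_{t+1}-p\rangle\ge\max\{0,\langle\nu_t,\theta_t-p\rangle\}.
$$

The function $\phi$ is convex, $\|\zeta_{t+1}\|\le z$, and $\tanh(a)/a$ is decreasing. Therefore

$$
\phi(\zeta_t-\omega g_t)\ge\phi(\zeta_{t+1})+z\langle\nabla\phi(\zeta_{t+1}),\nu_t\rangle\ge\phi(\zeta_{t+1})+z\tanh z\,\langle\nu_t,\theta_t-p\rangle .
$$

Combine this with (13) and sum over $I$. Since $0\le\phi(\zeta_t)\le\ln\cosh z\le z\tanh z$,

$$
\sum_{t\in I}\langle\nu_t,\theta_t-p\rangle\le1+\frac{n\omega^2/2+\sum_{t\in I}\ln(1-\langle g_t,h_t\rangle)}{z\tanh z}.
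$$

Finally, $\eta\langle g_t,p-\theta_t\rangle=\langle\nu_t,\theta_t-p\rangle+\langle v_{t+1}-v_t,\theta_t-p\rangle$. Sum, apply (12), and divide by $\eta$. ∎

## 10 CUSUM-SADL Bound

**Lemma 6.** *Let $I$ have length $n$ and lie within one epoch, and put $k=2r\gamma_{\boldsymbol\theta}(I)$. For every level $l$ and every $z\in Z$ with $z\eta_l\le1$,*

$$
R_{\boldsymbol\theta}(I)\le\frac1{\eta_l}\left[\frac{(1+2\epsilon)\ln H_l}{z\tanh z}+\frac k2+\frac{C\ln(2+\ln H_l)}{\epsilon^2}\right]+(1+22\epsilon)\frac{\eta_ln}2\,z\coth z .
$$

*If $I$ begins at the first round of the epoch, the first term in the bracket can be omitted.*

*Proof.* Write $I=[q,s]$, $\eta=\eta_l$ and $H=H_l$. By (3), it suffices to bound $\sum_{t\in I}\langle g_t,x^J_t-\theta_t\rangle$.

Let $\tau$ be the first round of $I$ with $A^l_\tau=1$, or $\tau=s$ if there is none. Split $I$ into $I'=[q,\tau]$ and the possibly empty $I''=[\tau+1,s]$. Their lengths and normalized path lengths satisfy $n'+n''=n$ and $k'+k''\le k$.

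*Before the alert.* No level $i\le l$ is alerted in rounds $q,\dots,\tau-1$, because that would alert level $l$. So $\bar x^{l-1}_t$ equals a fixed $p\in\Theta$ throughout $I'$, and the detectors of level $l$ are not reset in those rounds. By Lemma 1, for every $z'\in Z_l$,

$$
\prod_{t\in I'}\big(1-\langle g_t,h^{l,z'}_t\rangle\big)\le2W^{l,z'}_\tau\le8H .\tag{14}
$$

Use (14) with $z'=0$, and $\xi\le\ln(1+\xi)+\xi^2$ for $|\xi|\le1/2$. Since $z\tanh z\le1/\epsilon$, we get

$$
\sum_{t\in I'}\langle g_t,x^{l-1}_t-p\rangle\le\frac{2\epsilon^2}\eta\Big(\ln(8H)+\frac{n'\eta^2}4\Big)\le\frac{2\epsilon\ln(8H)}{\eta\,z\tanh z}+\epsilon\eta n' .
$$

Add (8), and add Lemma 5 combined with (14) for $z'=z$. This gives

$$
R_{\boldsymbol\theta}(I')\le\frac1\eta\left[\frac{(1+2\epsilon)\ln(8H)}{z\tanh z}+\frac{k'}2+3+\frac4{\epsilon^2}\right]+\frac{\eta n'}2(z\coth z+4\epsilon).
$$

*After the alert.* If $I''$ is nonempty, then $w^l_{\tau+1}\ge\beta_l$. By (9) and Lemma 4,

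$$
R_{\boldsymbol\theta}(I'')\le\frac1\eta\left[\frac{k''}2+3+\frac4{\epsilon^2}+\frac{\ln(1/\beta_l)}\epsilon\right]+\frac{\eta n''}2(1+22\epsilon).\tag{15}
$$

We have $z\coth z\ge1$ and $z\tanh z\ge\epsilon^2/2$. Also $|Z|\le C\epsilon^{-2}$ and $l\le1+2\epsilon^{-1}\ln H$, so

$$
\ln(1/\beta_l)\le C\ln(l/\epsilon)\le C\epsilon^{-1}\ln(2+\ln H).
$$

Adding the two regret bounds proves the first claim. If $I$ begins the epoch, then $w^l_q=1$, and the argument for (15) applies to all of $I$. ∎

**Proof of Theorem 1.** Put $n=|I|$, $L=\ln(s/n)$ and $k=2r\gamma_{\boldsymbol\theta}(I)$.

*Choice of $z$.* We claim that some $z\in Z$ satisfies

$$
\Psi_z(L,k)\le(1+2\epsilon)^2\Psi(L,k).\tag{16}
$$

Recall that $\coth z$ decreases, $z\coth z$ increases, and $1\le z\coth z\le1+z$. Fix $z_*>0$.

- If $z_*<\epsilon$, take $z=\epsilon$. Then $\coth z\le\coth z_*$ and $z\coth z\le1+\epsilon$.
- Otherwise take the largest $z\in Z$ with $z\le z_*$. Then $z\coth z\le z_*\coth z_*$. If $z_*\le1/\epsilon$, this gives $\coth z\le(1+\epsilon)\coth z_*$. If $z_*>1/\epsilon$, then $\coth z\le1+1/z\le1+2\epsilon$.

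In every case $\Psi_z\le(1+2\epsilon)^2\Psi_{z_*}$. Since $Z$ is finite, (16) follows.

*Choice of $\eta$.* Let $\psi=1+\Psi_z(L,k)$. We show that

$$
R_{\boldsymbol\theta}(I)\le(1+22\epsilon)\sqrt{n\psi}+C\epsilon^{-3}\sqrt n .\tag{17}
$$

If $\psi\ge n$, this follows from $R_{\boldsymbol\theta}(I)\le n$. Otherwise set

$$
\eta=\frac{\sqrt{\psi/n}}{z\coth z},
$$

so that $\eta\le1$, $z\eta\le1$ and $n\eta^2\le\psi$. Cut $I$ at the epoch boundaries. The pieces have lengths $n_i$ and normalized path lengths $k_i$, with $\sum n_i=n$ and $\sum k_i\le k$.

*Epochs with $N<\eta^{-2}$.* Apply Lemma 6 with $l=1$ and grid point $\epsilon$. The piece has regret at most $k_i/(2\eta)+C\epsilon^{-2}\sqrt N$. The values $\sqrt N$ of these epochs sum to at most $4/\eta$.

*Epochs with $N\ge\eta^{-2}$.* Apply Lemma 6 with $z$ and a level satisfying $\eta/(1+\epsilon)<\eta_l\le\eta$. Since $N\le s$,

$$
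\ln H_l\le\tfrac12\ln(\eta^2s)\le\tfrac12(L+\ln\psi)\le\psi .
$$

An epoch of this kind that is contained in $I$ has $\eta^{-2}\le N\le n$. Hence at most $3+\log_2\psi$ of them meet $I$. Every piece other than the first piece of $I$ begins an epoch, so the first term in the bracket of Lemma 6 is paid at most once.

Summing over all pieces gives

$$
R_{\boldsymbol\theta}(I)\le\frac{(1+\epsilon)(1+2\epsilon)}{2\eta}\Big(\frac L{z\tanh z}+k\Big)+(1+22\epsilon)\frac{\eta n}2z\coth z+\frac{C\ln^2(2\psi)}{\epsilon^2\eta}.
$$

We have $L/(z\tanh z)+k=\Psi_z(L,k)/(z\coth z)$, so the first two terms sum to at most $(1+22\epsilon)\sqrt{n\psi}$. Since $z\coth z\le2/\epsilon$ and $\ln^2(2\psi)/\sqrt\psi$ is bounded, the last term is at most $C\epsilon^{-3}\sqrt n$. This proves (17).

The theorem follows from (16), (17) and $(1+22\epsilon)(1+2\epsilon)\le1+30\epsilon$. ∎

## 11 Lower Bound

For $\xi\in\{\pm1\}^n$ define

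$$
V_{n,k}(\xi)=\max\Big\{\sum_{t=1}^nu_t\xi_t:\ u\in\{0,1\}^n\text{ changes value at most }k\text{ times}\Big\}.
$$

Let $P$ be the law of independent fair signs.

**Lemma 7.** *Suppose $L\to\infty$, $L/n\to0$ and $L/(L+k)\to\alpha\in(0,1]$. For every fixed $\delta\in(0,1/3)$, eventually*

$$
P\Big(V_{n,k}\ge(1-3\delta)\sqrt{n\Psi(L,k)}\Big)\ge e^{-L/2}.
$$

*Proof.* If $\alpha=1$, then $\Psi(L,k)\sim L$ by (5), and $V_{n,k}\ge\sum_t\xi_t$. The moderate deviation theorem [24, Theorem 3.7.1] gives

$$
\ln P\Big(\sum_t\xi_t\ge(1-\delta)\sqrt{nL}\Big)\sim-(1-\delta)^2L/2,
$$

which suffices. Now let $\alpha<1$. By the intermediate value theorem, choose $z>0$ with

$$
\Lambda:=\sinh^2z-z\tanh z=\frac{2\alpha}{1-\alpha}.
$$

Then $L/k\to\Lambda/2$.

*Brownian cycles.* Run a standard Brownian motion until it first falls one unit below its running maximum. Let $\tau_0$ be that time and $Y$ that maximum. Taylor's formula [22] states that

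$$
E\,e^{\lambda Y-\omega^2\tau_0/2}=\frac1{\cosh\omega-(\lambda/\omega)\sinh\omega}\qquad(\omega>0,\ \lambda<\omega\coth\omega).
$$

Divide a Brownian path into cycles with two phases. The first phase ends when the path rises one unit above its minimum in that phase. The second ends when it falls one unit below its maximum in that phase.

Let $\tau$ be the duration of a cycle, and let $Y$ be the maximum in its second phase, measured from the start of that phase. The cycle contains a time interval over which the path rises by $1+Y$. By the strong Markov property and symmetry, the pairs $(Y,\tau)$ are i.i.d. across cycles, with

$$
E\,e^{\lambda Y-\omega^2\tau/2}=\frac1{\cosh\omega\,\big(\cosh\omega-(\lambda/\omega)\sinh\omega\big)} .
$$

At $(\lambda,\omega)=(z\tanh z,z)$ the right side equals one, so the integrand is a probability density. This point is interior to the range of the formula. Differentiating there gives the means under the tilted law:

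$$
\bar Y=\frac{\sinh z\cosh z}z,\qquad \bar\tau=\frac{z\tanh z+\sinh^2z}{z^2}.
$$

Substitution gives

$$
z\tanh z\cdot\bar Y-\frac{z^2}2\bar\tau=\frac\Lambda2,\qquad \frac{(1+\bar Y)^2}{\bar\tau}=\cosh^2z+z\coth z=\Psi_z(\Lambda,2).\tag{18}
$$

Fix $\delta'>0$. Under the tilted law, the averages of $Y$ and $\tau$ over $m$ cycles lie within $\delta'$ of these means with probability tending to one. On this event, by (18), the density of the tilted law is at most $\exp(m\Lambda/2+m\delta'(z+z^2))$. Taking $\delta'$ small and then $m$ large, we can fix $m$ such that, under the original law,

$$
\Pr\Big(\sum_{i\le m}(1+Y_i)>(1-\delta)m(1+\bar Y),\ \ \sum_{i\le m}\tau_i<(1+\delta)m\bar\tau\Big)>e^{-(1+\delta)m\Lambda/2}.
$$

*Passage to signs.* For a continuous path $X$ on $[0,1]$ let

$$
F_m(X)=\max_{0\le s_1\le t_1\le\dots\le s_m\le t_m\le1}\ \sum_{i\le m}\big(X(t_i)-X(s_i)\big).
$$

Brownian scaling and (18) show that a standard Brownian motion satisfies

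$$
\Pr\Big(F_m>(1-2\delta)\sqrt{m\Psi(\Lambda,2)}\Big)>e^{-(1+\delta)m\Lambda/2}.
$$

The functional $F_m$ is continuous, so this event is open. By Donsker's theorem and the portmanteau theorem, the same bound holds for the rescaled, linearly interpolated walk of $n_0$ fair signs, for all large $n_0$.

For a piecewise linear path, the maximum defining $F_m$ is attained at breakpoints. Thus, with probability at least $e^{-(1+\delta)m\Lambda/2}$, a block of $n_0$ signs contains at most $m$ disjoint intervals whose signs sum to at least $(1-2\delta)\sqrt{n_0m\Psi(\Lambda,2)}$.

*Concatenation.* Take $N=\lfloor L/((1+\delta)m\Lambda)\rfloor$ disjoint blocks of length $n_0=\lfloor n/N\rfloor$. Both $N$ and $n_0$ tend to infinity. With probability at least $e^{-L/2}$, every block has the property above.

In that case let $u$ be the indicator of the selected intervals. It changes value at most $2mN\sim k/(1+\delta)$ times, which is eventually at most $k$. By homogeneity,

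$$
\sum_tu_t\xi_t\ge(1-2\delta)\sqrt{Nn_0\,\Psi(mN\Lambda,2mN)}\sim\frac{1-2\delta}{\sqrt{1+\delta}}\sqrt{n\Psi(L,k)} .
$$

The last coefficient exceeds $1-3\delta$. ∎

**Proof of Theorem 2.** Let $\theta^-,\theta^+\in\Theta$ be at distance $D=1$, and put $e=\theta^+-\theta^-$. Because the diameter is one, $0\le\langle e,\theta-\theta^-\rangle\le1$ on $\Theta$. Use the losses

$$
f_t(\theta)=-\xi_t\langle e,\theta-\theta^-\rangle,\qquad \xi_t\in\{\pm1\}.
$$

Let $x_t\in[0,1]$ be the mean of $\langle e,\hat\theta_t-\theta^-\rangle$ over the algorithm's randomness. It is a function of $\xi_1,\dots,\xi_{t-1}$. For a fixed sign sequence and an interval $I$ of length $n$, some comparator $\theta_t=\theta^-+u_te$ of path length at most $k$ gives

$$
E[R_{\boldsymbol\theta}(I)]=V_{n,k}(\xi_I)-\sum_{t\in I}\xi_tx_t .\tag{19}
$$

It suffices to prove the theorem along subsequences on which $L/(L+k)$ has a limit $\alpha$. Fix $\delta\in(0,1/4)$.

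*Case $\alpha>0$.* Let $P_0$ make the signs independent with mean $-n^{-1/2}$, and write $E_0$ for its expectation. Averaging the static guarantee against $\theta^-$ gives

$$
n^{-1/2}\sum_{t\le T}E_0x_t\le B\sqrt T .
$$

There are at least $T/(2n)$ disjoint intervals of length $n$. One of them, $I$, therefore satisfies $\sum_{t\in I}E_0x_t\le2Bne^{-L/2}$.

Under $P_0$, the sum $\mathcal M=\sum_{t\in I}(\xi_t+n^{-1/2})x_t$ has martingale increments. Hence $E_0\mathcal M^2\le\sum_{t\in I}E_0x_t^2\le2Bne^{-L/2}$. Since $\sum_{t\in I}\xi_tx_t\le\mathcal M$,

$$
P_0\Big(\sum_{t\in I}\xi_tx_t>\sqrt n\Big)\le2Be^{-L/2}.\tag{20}
$$

Let $\mathcal E$ be the event that

$$
V_{n,k}(\xi_I)\ge(1-3\delta)\sqrt{n\Psi((1-\delta)L,k)}\quad\text{and}\quad\sum_{t\in I}\xi_t\le\sqrt{nL}.
$$

Apply Lemma 7 with $(1-\delta)L$ in place of $L$, together with Hoeffding's inequality. Eventually

$$
P(\mathcal E)\ge e^{-(1-\delta)L/2}-e^{-L/2}\ge\tfrac12e^{-(1-\delta)L/2}.
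$$

On $\mathcal E$, for $n\ge4$, the likelihood ratio $dP_0/dP$ of the signs in $I$ is

$$
\prod_{t\in I}(1-\xi_t/\sqrt n)\ge e^{-\sqrt L-1}.
$$

Consequently $P_0(\mathcal E)\ge\frac12e^{-(1-\delta)L/2-\sqrt L-1}$. This eventually exceeds the right side of (20), because $\ln B=o(L)$.

Some sign sequence therefore lies in $\mathcal E$ and has $\sum_{t\in I}\xi_tx_t\le\sqrt n$. By (19), its regret is at least

$$
(1-3\delta)\sqrt{(1-\delta)\,n\Psi(L,k)}-\sqrt n .
$$

*Case $\alpha=0$.* Here $k\to\infty$ and $\Psi(L,k)\sim k$. Lemma 7, with $\delta^2k$ in place of $L$, eventually gives

$$
P\big(V_{n,k}\ge(1-3\delta)\sqrt{nk}\big)\ge e^{-\delta^2k/2}.
$$

Changing one sign changes $V_{n,k}$ by at most $2$. McDiarmid's inequality therefore gives $P(V_{n,k}\ge EV_{n,k}+a)\le e^{-a^2/(2n)}$ for $a>0$. Comparing the two bounds yields

$$
EV_{n,k}\ge(1-4\delta)\sqrt{nk}.
$$

Under $P$, the sum $\sum_{t\le n}\xi_tx_t$ has mean zero. By (19), some sign sequence has regret at least $(1-4\delta)\sqrt{nk}$ on $[1,n]$.

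In both cases $\Psi(L,k)\to\infty$, and letting $\delta\to0$ completes the proof. ∎
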